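\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{deff}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal M}
\newcommand{\Sym}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A Sample-Size Threshold for Wishart Variational Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wishart family is the usual choice for Variational Bayes (VB) on a precision matrix, and
manifold algorithms make it possible to fit this family without conjugacy. Little is known,
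however, about where the fitted distribution then lies. This paper considers $n$ Gaussian
observations in dimension $d$ with an arbitrary log-concave prior on the precision matrix.
We prove that the Riemannian distance between the VB mean and the posterior mean is bounded
over all such priors if and only if $n>(d+1)(d-2)/2$. For $n\ge d^2$, the worst-case distance
is of order exactly $d/\sqrt n$. No smoothness or conditioning assumption is used. At or below
the threshold, a prior that enforces a single conditional independence sends two of the
estimated variances to infinity, although the posterior has a regular limit. For a general
sparsity pattern, we show that the threshold is determined by the fractional vertex cover
number of the pattern.

\medskip
\noindent\textbf{Keywords.} Variational Bayes, Wishart distribution, log-concave prior,
convex order, graphical lasso.
\end{abstract}

\section{Introduction}
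Variational Bayes (VB) replaces a posterior distribution by its closest approximation, in
Kullback--Leibler divergence, within a tractable family \citep{Jordan1999}. When the unknown is
a covariance matrix, the customary family is the inverse-Wishart or, equivalently, the Wishart
for the precision matrix. \citet{Tran2021} fit this family by optimizing over the manifold of
positive definite matrices. Their Manifold Wishart VB algorithm only needs to evaluate the prior
and the likelihood, and they propose it as a general-purpose method. They test it with a
conjugate prior, for which the posterior belongs to the family.

This paper asks what the algorithm is aiming at when the prior is not conjugate. \emph{How many
Gaussian observations guarantee that the best Wishart approximation is located near the
posterior, whatever the log-concave prior?} Such a posterior is itself log-concave, so one might
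expect any sample size to give a finite error bound. The answer is an exact threshold,
\[
n>n_d:=\frac{(d+1)(d-2)}2 ,
\]
where $n$ is the sample size and $d$ the dimension. There are three main findings.
\begin{itemize}
\item For $n>n_d$, the distance between the VB mean and the posterior mean has a bound that
depends only on $n$ and $d$. For $n\ge d^2$ the bound is of order $d/\sqrt n$, and this order is
attained. The proof rests on a new convex-order inequality between Wishart distributions.
\item For $n\le n_d$ there is no such bound. As the prior forces the $(1,2)$ entry of the
precision matrix to zero, the ratio of the VB mean to the posterior mean of the $(1,1)$ entry
tends to $(n-n_d)_+/(n+d)$, for every data set.
\item When a set $E$ of entries is forced to zero, the VB mean becomes singular if and only if
$(n+d+1)c_E\le d(d+1)/2$, where $c_E$ is the fractional vertex cover number of $E$.
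\end{itemize}

Section \ref{sec:setup} fixes the model and discusses earlier work. Section \ref{sec:compare}
develops the comparison of Wishart distributions, which Section \ref{sec:error} uses to determine
the threshold. Section \ref{sec:app} treats sparsity priors, and Section \ref{sec:concl} lists
what remains open. All proofs are collected in the Appendix.

\section{VB with the Wishart family}\label{sec:setup}
Let $d\ge2$ and $n\ge1$ be integers. Write $\Sym$ for the space of symmetric $d\times d$
matrices, with the inner product $\langle A,B\rangle=\tr(AB)$ and its norm $\|\cdot\|$, and
$\M\subset\Sym$ for the positive definite matrices. Put
\[
N=\dim\Sym=\frac{d(d+1)}2,\qquad m=n+d+1,\qquad\text{so that}\quad m-N=n-n_d .
\]
For a square matrix $A$ of any size with positive eigenvalues, including a positive number, let
$\phi(A)=\tr(A-I)-\log|A|\ge0$, where $|A|$ is the determinant.

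The data $y_1,\dots,y_n$ are independent $\mathcal N_d(0,W^{-1})$ vectors, and $W\in\M$ has the
prior density $p$. The posterior is
\[
\pi(W)\propto p(W)\,|W|^{n/2}\exp\Big(-\frac12\sum_iy_i^\top Wy_i\Big),
\]
and we denote its mean by $\bar M$. The Wishart density with $\nu>d-1$ degrees of freedom and
mean $M\in\M$ is
\begin{equation}\label{eq:q}
q_{\nu,M}(W)=\frac{|W|^{-(d+1)/2}}{Z(\nu)}\exp\Big(-\frac\nu2\phi(M^{-1}W)\Big),\qquad
Z(\nu)=\Gamma_d\Big(\frac\nu2\Big)\Big(\frac{2e}\nu\Big)^{\nu d/2},
\end{equation}
and $\E_{\nu,M}$ is the corresponding expectation. Wishart VB seeks a minimizer
$(\hat\nu,\hat M)$ of $\KL(q_{\nu,M}\|\pi)$, that is, a maximizer of the evidence lower bound.
The divergence is unchanged by the map $W\mapsto W^{-1}$, so this is also the problem of fitting
an inverse-Wishart$(\nu,\nu M^{-1})$ distribution to the covariance matrix, as in
\citet[Section 5.2]{Tran2021}.

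\begin{deff}
A log-concave prior is a probability density $p$ on $\M$ such that $\log p$ is finite, concave,
and integrable under at least one $q_{\nu,M}$.
\end{deff}
Without finiteness and integrability, every Wishart distribution would have infinite divergence.
The class contains the Bayesian graphical lasso of \citet{Wang2012} and its weighted, grouped
and fused variants.

\subsection*{Related work}
\citet{Giordano2018} derive formulae for using a Wishart approximation with a non-conjugate prior,
and \citet{Simonis2025} extend the manifold approach to multiway covariances. We know of no
earlier error bound for Wishart VB that is uniform over log-concave priors.

The general theory of VB \citep{WangBlei2019,Alquier2020,Zhang2020} gives concentration around a
true parameter, under conditions on the prior near that parameter. Those conditions do not hold
uniformly over our class. \citet{Katsevich2024} compare the Gaussian VB mean directly with the
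posterior mean. Their errors are much smaller than ours, but they need bounds on third and fourth
derivatives. When those bounds are of order one, they also need $n\gtrsim N^2$, which here means
$n\gtrsim d^4$. \citet{Margossian2025} and \citet{Marks2026} prove exact recovery of certain
statistics when the target has a symmetry. We assume neither smoothness nor symmetry, and we
obtain a condition on $n$ that is both necessary and sufficient.

Other failures of VB are known. \citet{Turner2011} explain that variational estimates are drawn
towards regions where the bound is tight, and our counterexamples are an instance of this.
\citet{Spence2020} shows that mean-field VB can fail under spike-and-slab priors, which are not
log-concave. \citet{Margossian2024} find that the variances of a factorized approximation can
collapse under score-based divergences. Here the divergence is the usual one, the posterior is
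log-concave, and it is the mean that degenerates. The single concentration parameter of the
inverse-Wishart is a familiar drawback of it as a prior \citep{Barnard2000}. Our results quantify
its effect on the variational approximation.

\section{Comparing Wishart distributions}\label{sec:compare}
\subsection{The objective function}
We first separate the roles of $\nu$ and $M$.

\begin{lm}\label{lm:F}
Suppose that $\pi\propto q_{m,\Omega}\,e^{-u}$ with $\Omega\in\M$ and $u\ge0$. Up to an additive
constant, $\KL(q_{\nu,M}\|\pi)$ equals
\begin{equation}\label{eq:F}
F(\nu,M)=\E_{\nu,M}u+\frac m2\phi(\Omega^{-1}M)+h(\nu),\qquad h(\nu):=\KL(q_{\nu,I}\|q_{m,I}).
\end{equation}
The function $h$ decreases strictly from $+\infty$ to $0$ on $(d-1,m]$, and
\begin{equation}\label{eq:h}
\frac N{2\nu}\Big(1-\frac m\nu\Big)\le h'(\nu)\le\frac N{2\nu},\qquad\nu\ge m .
\end{equation}
In particular, $h(\nu)=\frac N2\log\nu+h_\infty+o(1)$ as $\nu\to\infty$, for a finite constant
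$h_\infty$.
\end{lm}

\begin{lm}\label{lm:exist}
Under a log-concave prior, $\Omega$ and $u$ can be chosen so that $u$ is convex and
$u\ge0=u(\Omega)$. The function $F$ attains its minimum. Moreover, $F(\nu+1,M)<F(\nu,M)$ whenever
$\nu\le m-1$ and $F(\nu,M)<\infty$.
\end{lm}

Formula \eqref{eq:F} suggests where the threshold comes from. If $M_{12}=0$, the variance of
$W_{12}$ under $q_{\nu,M}$ is $M_{11}M_{22}/\nu$. Suppose that the prior requires this variance
to be divided by a large factor $t$. Multiplying $\nu$ by $t$ shrinks the distribution in all $N$
directions and costs about $\frac N2\log t$. Dividing $M_{11}M_{22}$ by $t$ costs about
$\frac m2\log t$. When $m<N$, it is cheaper to move the mean.

\subsection{A midpoint inequality}
We need to show that no other log-concave prior has a larger threshold. The plan is to move a
candidate distribution halfway towards $\Omega$. In a location-scale family this is immediate,
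because $(W+\Omega)/2$ stays in the family and convexity of $u$ applies; the same property makes
Gaussian VB a convex problem \citep{Challis2013}. The Wishart family is not closed under this
operation. The next lemma shows that extra degrees of freedom can be used in its place.

\begin{lm}\label{lm:mid}
There is an absolute constant $C_0>1$ with the following property. Let $\nu\ge N$ and
$M,\Omega\in\M$, and put
\[
M'=\frac{M+\Omega}2,\qquad K=\exp\big\{\phi(\Omega^{-1}M)-\phi(\Omega^{-1}M')\big\},\qquad
\nu'=C_0K\nu .
\]
Then, for every convex function $u:\M\to\R$,
\begin{equation}\label{eq:mid}
\E_{\nu',M'}u\le\frac12\E_{\nu,M}u+\frac12u(\Omega).
\end{equation}
\end{lm}

\begin{rmk}{\rm
The threshold is exact because $K$ enters $\nu'$ to the first power. No smaller power is possible.
For $M=I$, $M'=\diag(\sigma,1,\dots,1)$ with $\sigma\ge1$, and $u=W_{12}^2$, inequality
\eqref{eq:mid} requires $\nu'\ge2\sigma\nu$, while $K\le\sigma$.}
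\end{rmk}

\section{Error analysis}\label{sec:error}
We measure errors in the affine-invariant Riemannian distance on $\M$,
\[
\delta(A,B)=\|\log(A^{-1/2}BA^{-1/2})\| .
\]
It bounds $|\log(x^\top Ax/x^\top Bx)|$ for every $x\ne0$. Since
$\delta(A,B)=\delta(A^{-1},B^{-1})$, the results below apply equally to the covariance estimates
$\hat M^{-1}$ and $\bar M^{-1}$.

\begin{deff}
$\Err(n,d)$ is the supremum of $\delta(\hat M,\bar M)$ over all data sets of size $n$ in $\R^d$,
all log-concave priors and all minimizers $(\hat\nu,\hat M)$.
\end{deff}

\begin{thm}\label{thm:main}
$\Err(n,d)$ is finite if and only if $n>n_d$. In that case
\begin{equation}\label{eq:main}
\max\Big\{\frac16\sqrt{\frac N{n+d+1}},\ \log\frac{n+d}{n-n_d}\Big\}\le\Err(n,d)\le
C\Big(\sqrt{\frac N{n-n_d}}+\frac N{n-n_d}\Big),
\end{equation}
where $C$ is an absolute constant. In particular, for $n\ge d^2$, $\Err(n,d)$ lies between two
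absolute positive multiples of $d/\sqrt n$.
\end{thm}

Thus Wishart VB recovers the posterior mean uniformly over log-concave priors exactly when
$d^2/n\to0$. The proof in the Appendix shows that the lower bounds hold for each fixed data set.
It also shows that exact optimization is unnecessary: the upper bound holds for every $q_{\nu,M}$
whose evidence lower bound is within $N$ of the maximum. We have not tried to optimize $C$.

\begin{rmk}{\rm
The upper bound does not come from the divergence being small. In Theorem \ref{thm:graph}(iii)
below, the minimal divergence is $(N-1)\log\kappa+O(1)$, which is unbounded at every sample size.}
\end{rmk}

\begin{rmk}{\rm
Multiplying the prior by $|W|^{k/2}$, for an integer $k>-n$, replaces $n$ by $n+k$ in all our
results. The conjugate prior used by \citet{Tran2021} contains such a factor, with $k=-1$.}
\end{rmk}

\section{Applications}\label{sec:app}
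\subsection{Sparsity priors}
Let $E$ be a non-empty set of pairs $\{i,j\}$ of distinct indices. For $S_0\in\M$ and
$\gamma\ge1$, consider the log-concave priors
\begin{equation}\label{eq:prior}
p_\kappa(W)\propto\exp\Big(-\frac12\tr(S_0W)-\sum_{\{i,j\}\in E}|\kappa W_{ij}|^\gamma\Big),
\qquad\kappa>0 .
\end{equation}
The case $\gamma=1$ is a weighted graphical lasso, and $\gamma=2$ gives Gaussian shrinkage. A large
$\kappa$ expresses the belief that each pair in $E$ is conditionally independent given the other
variables. The fractional vertex cover number of $E$ is
\[
c_E=\min\Big\{\sum_ix_i:\ x\in[0,\infty)^d,\ x_i+x_j\ge1\text{ for all }\{i,j\}\in E\Big\}.
\]

\begin{thm}\label{thm:graph}
Fix any data set, use the prior \eqref{eq:prior}, and let $\kappa\to\infty$. The posterior mean
$\bar M$ converges to a positive definite matrix. For any choice of the minimizers:
\begin{itemize}
\item[(i)] if $mc_E>N$, then $\hat M$ eventually stays in a compact subset of $\M$;
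\item[(ii)] if $mc_E\le N$, then $\hat M$ stays bounded and $|\hat M|\to0$;
\item[(iii)] if $E$ consists of the single pair $\{1,2\}$, then
\begin{equation}\label{eq:ratio}
\frac{\hat M_{ii}}{\bar M_{ii}}\longrightarrow\frac{(n-n_d)_+}{n+d},\qquad i=1,2 .
\end{equation}
\end{itemize}
\end{thm}

Adding constraints can therefore remove the collapse. A single pair or a star has $c_E=1$, and $k$
disjoint pairs have $c_E=k$. The set of all pairs has $c_E=d/2$, so $mc_E>N$ for every $n\ge1$, and
a uniform penalty on the off-diagonal entries never causes collapse.

\subsection{A numerical example}
The experiments of \citet{Tran2021} have sizes $(n,d)=(50,5)$ and $(500,50)$. Since $n_5=9$ and
$n_{50}=1224$, they lie on opposite sides of the threshold. The limit in \eqref{eq:ratio} is
$41/55$ for the first and $0$ for the second. With $d=50$, it reaches $0.9$ only at $n=12{,}690$.

The effect is present at finite $\kappa$. Take $E=\{\{1,2\}\}$, $\gamma=2$, $m<N$ and
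$S_0+\sum_iy_iy_i^\top=mI$, and let $s=1/(\sqrt2\kappa)$ be the scale of the Gaussian factor in
the prior. Then $\Omega=I$ and $\E_{\nu,M}W_{12}^2=M_{12}^2+(M_{12}^2+M_{11}M_{22})/\nu$. Hence
$\hat M=\diag(\mu,\mu,1,\dots,1)$, where $(\hat\nu,\mu)$ minimizes
$\kappa^2\mu^2/\nu+m\phi(\mu)+h(\nu)$. The first-order conditions and \eqref{eq:h} give
\[
N\Big(1-\frac m{\hat\nu}\Big)\le2\hat\nu h'(\hat\nu)=\frac{\mu^2}{s^2\hat\nu}=m(1-\mu)\le m,
\qquad\text{so}\qquad\mu\le sm\sqrt{\frac N{N-m}} .
\]
For $(n,d)=(500,50)$ and $s=10^{-4}$, this yields $\hat M_{11}<0.074$. By comparison,
$\bar M_{11}$ equals $1$ without the penalty and tends to $550/551$ as $s\to0$.

\section{Conclusion}\label{sec:concl}
Wishart VB locates the posterior to within a bounded error under all log-concave priors exactly
when $n+d+1$ exceeds the dimension $d(d+1)/2$ of the manifold. Below this threshold the failure is
a property of the optimum, so a better optimizer cannot repair it. Two questions remain open. The
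two sides of \eqref{eq:main} are of different orders when $0<n-n_d=o(d^2)$. Also, we have not shown
that the upper bound holds at every stationary point of the evidence lower bound.

\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}\setcounter{lm}{0}

\begin{proof}[Proof of Lemma \ref{lm:F}]
Let $\psi$ be the digamma function. From \eqref{eq:q},
\[
a(\nu):=\E_{\nu,I}\phi(W)=-2(\log Z)'(\nu)
=d\log\frac\nu2-\sum_{j=1}^d\psi\Big(\frac{\nu-j+1}2\Big).
\]
We use the standard bounds $\psi'(x)\ge1/x+1/(2x^2)$ for $x>0$ and $\psi'(x)\le1/(x-\frac12)$ for
$x>\frac12$. They show that $\frac12\psi'(\frac{\nu-j+1}2)-\frac1\nu$ is at least $j/\nu^2$, and
at most $j/(\nu(\nu-d))$ if $\nu>d$. Summing over $j$ and using $a(\infty)=0$ gives
\begin{equation}\label{eq:a}
\frac N{\nu^2}\le-a'(\nu)\le\frac N{\nu(\nu-d)},\qquad a(\nu)\le\frac N{\nu-d},
\end{equation}
where the upper bounds require $\nu>d$. The term $j=d$ also gives $-a'(\nu)\ge(\nu-d+1)^{-2}$.

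Since $\E_{\nu,M}\phi(\Omega^{-1}W)=\phi(\Omega^{-1}M)+a(\nu)$, we have
\[
\KL(q_{\nu,M}\|q_{m,\Omega})=\frac m2\phi(\Omega^{-1}M)+h(\nu),\qquad
h(\nu)=\frac{m-\nu}2a(\nu)+\log\frac{Z(m)}{Z(\nu)} .
\]
This proves \eqref{eq:F}. The other claims follow from $h'(\nu)=\frac12(m-\nu)a'(\nu)$, the bounds
on $a'$, and $m>d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:exist}]
Write $\pi\propto|W|^{n/2}e^{-g}$. The function $g$ is convex and $e^{-g}$ is integrable, so
$g(W)\ge b_1\|W\|-b_2$ for some $b_1>0$ and $b_2$. Hence $g-\frac m2\log|\cdot|$ has a minimizer
$\Omega\in\M$, and $\frac m2\Omega^{-1}$ is a subgradient of $g$ there. Take
$u(W)=g(W)-g(\Omega)-\frac m2\langle\Omega^{-1},W-\Omega\rangle$.

The first term of \eqref{eq:F} is non-negative, finite somewhere, and lower semicontinuous by
Fatou's lemma. The sum of the other two is continuous with compact sublevel sets. So the minimum
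is attained.

Let $W\sim q_{\nu,M}$ and $x\sim\mathcal N_d(0,M)$ be independent. Then
$W_+=(\nu W+xx^\top)/(\nu+1)$ has density $q_{\nu+1,M}$. The Laplace transform of $\nu W$ is the
$\nu$th power of that of $xx^\top$. Differentiating it shows that
$\E[We^{-\langle\Xi,W_+\rangle}]=\E[W_+e^{-\langle\Xi,W_+\rangle}]$ for all $\Xi\in\M$, that is,
$\E[W\mid W_+]=W_+$. Jensen's inequality gives $\E_{\nu+1,M}u\le\E_{\nu,M}u$. Finally,
$h(\nu+1)<h(\nu)$ for $\nu\le m-1$.
\end{proof}

The proof of Lemma \ref{lm:mid} uses two auxiliary lemmas and the bounds
\begin{equation}\label{eq:phi}
\frac{\|A-I\|-1}2\le\frac{\|A-I\|^2}{2(1+\|A-I\|)}\le\phi(A)\le\langle I-A^{-1},A-I\rangle,
\qquad A\in\M .
\end{equation}
These follow by applying $\phi(1+y)=\int_0^yt(1+t)^{-1}dt$ and $\phi(x)+\phi(1/x)=(x-1)^2/x$ to the
eigenvalues.

\begin{lm}\label{lm:tail}
Let $\nu\ge N$ and $A,B\in\M$.
\begin{itemize}
\item[(a)] $\E_{\nu,I}\exp(\nu\phi(W)/12)\le e^{N/2}$.
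\item[(b)] $1+\phi(A^{1/2}BA^{1/2})\le4(1+\phi(A))(1+\phi(B))$.
\item[(c)] If $v\ge0$ is convex on $\M$ and $\E_{\nu,I}v=1$, then
$v(A)\le\exp\{8\nu(1+\phi(A))\}$.
\end{itemize}
\end{lm}

\begin{proof}
(a) The expectation is $Z(5\nu/6)/Z(\nu)=\exp(\frac12\int_{5\nu/6}^\nu a)$. Since
$d\le2N/3\le2\nu/3$, \eqref{eq:a} gives $a\le6N/\nu$ on the range of integration.

(b) We have $\phi(A^{1/2}BA^{1/2})=\phi(A)+\phi(B)+\langle A-I,B-I\rangle$. By \eqref{eq:phi}, the
last term is at most $(1+2\phi(A))(1+2\phi(B))$.

(c) Let $b=4\nu(1+\phi(A))$. Part (b) gives $\nu\phi(W)\le b+b\phi(A^{-1}W)$ for every $W\in\M$,
and \eqref{eq:a} gives $a\le3$ on $[\nu,\infty)$. Therefore
\[
\frac{q_{b,A}(W)}{q_{\nu,I}(W)}
=\exp\Big(\frac12\int_\nu^ba+\frac\nu2\phi(W)-\frac b2\phi(A^{-1}W)\Big)\le e^{2b}.
\]
By Jensen's inequality, $v(A)\le\E_{b,A}v\le e^{2b}$.
\end{proof}

\begin{lm}\label{lm:bulk}
Let $\nu\ge N$, $K\ge1$ and $\nu'=C_0K\nu$. Let $v$ be convex on $\M$, with $v\ge0=v(I)$ and
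$\E_{\nu,I}v=1$. Let $I+\Delta\sim q_{\nu',I}$ and $X=4\A\Delta$, where $\A:\Sym\to\Sym$ is linear
with operator norm at most $6\sqrt K$. If $C_0$ exceeds an absolute constant, then
\[
\E\big[v(I+X);\ \|X\|\le\tfrac14\big]\le\tfrac32 .
\]
\end{lm}

\begin{proof}
We first extend and smooth $v$. If $\|Y\|\le\frac12$, then $\phi(I+Y)\le\frac12$ by
\eqref{eq:phi}, so $0\le v(I+Y)\le e^{12\nu}$ by Lemma \ref{lm:tail}(c). Hence the subgradients of
$v(I+\cdot)$ on the ball $\|Y\|\le\frac14$ have norm at most $L=4e^{12\nu}$. Let $\tilde v$ be the
supremum of all affine functions that support $v(I+\cdot)$ at a point of this ball. It is convex,
non-negative and $L$-Lipschitz on $\Sym$. It equals $v(I+\cdot)$ on the ball and is at most
$v(I+\cdot)$ wherever the latter is defined. Let $\zeta$ be a standard Gaussian vector in $\Sym$,
and put $f(Y)=\E\tilde v\big(Y+\zeta/(4L\sqrt N)\big)$. Then $f$ is smooth and convex, and
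\begin{equation}\label{eq:f}
\tilde v\le f\le\tilde v+\tfrac14,\qquad\Tr\nabla^2f\le4NL^2\le64\nu e^{24\nu}.
\end{equation}
Here $\Tr$ is the trace of an operator on $\Sym$, and the bound on it follows from one Gaussian
integration by parts.

Let $\mathcal T_W$ be the operator $Y\mapsto(WY+YW)/2$ on $\Sym$. Its eigenvalues lie between the
extreme eigenvalues of $W$. For smooth $g$ with bounded first and second derivatives,
\begin{equation}\label{eq:stein}
\E_{\nu,I}\langle W-I,\nabla g(W)\rangle=\frac2\nu\E_{\nu,I}\Tr\big(\mathcal T_W\nabla^2g(W)\big).
\end{equation}
This is a form of the Stein--Haff identity \citep{Haff1979,Bailly2026}. To verify it, take
$g=e^{i\langle\Xi,\cdot\rangle}$ and use $\E[Wg]=(I-2i\Xi/\nu)^{-1}\E g$; Fourier inversion and a
cut-off give the general case.

We now use a Slepian-type interpolation with Stein kernels, in the spirit of \citet{Nourdin2014}.
Let $W\sim q_{\nu,I}$ be independent of $\Delta$, and put $Y_t=\sqrt t\,(W-I)+\sqrt{1-t}\,X$.
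Applying \eqref{eq:stein} to $W$ and to $I+\Delta$ gives, for $0<t<1$,
\[
\frac d{dt}\E f(Y_t)=\E\Tr\Big[\Big(\frac1\nu\mathcal T_W
-\frac{16}{\nu'}\A\mathcal T_{I+\Delta}\A^*\Big)\nabla^2f(Y_t)\Big].
\]
Put $\rho=\phi(I+\Delta)$ and $\eps=576/C_0$, and assume $\eps\le\frac14$. By \eqref{eq:phi},
$1+\|\Delta\|\le2+2\rho$. So the smallest eigenvalue of the operator in parentheses is at least
\[
\frac{\lambda_{\min}(W)-\eps(2+2\rho)}\nu\ge
-\frac{\mathbf 1\{\lambda_{\min}(W)\le4\eps\}+\rho\,\mathbf 1\{\rho>1\}}\nu .
\]
If $\lambda_{\min}(W)\le4\eps$, then $\phi(W)\ge\phi(4\eps)$. If $\rho>1$, then
$\rho\le e^{1-\nu'/12}e^{\nu'\rho/12}$. Integrating over $t$, and using \eqref{eq:f} and Lemma
\ref{lm:tail}(a) for both $\nu$ and $\nu'$, we obtain
\[
\E f(X)-\E f(W-I)\le64e^{25\nu}\big(e^{-\nu\phi(4\eps)/12}+e^{1-C_0\nu/12}\big).
\]
For a large absolute $C_0$ this is at most $\frac14$. Hence
$\E\tilde v(X)\le\E\tilde v(W-I)+\frac12\le\frac32$.
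\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:mid}]
\emph{Normalization.} The statement is invariant under congruence. So we may assume that $M=I$ and
$M'=\Sigma=\diag(\sigma_1,\dots,\sigma_d)$, with $\sigma_1\ge\dots\ge\sigma_d>\frac12$ and
$\Omega=2\Sigma-I$. Affine functions give equality in \eqref{eq:mid}. Subtracting one that supports
$u$ at $I$, we replace $u$ by a convex $v\ge0=v(I)$. The cases $\E_{\nu,I}v\in\{0,\infty\}$ are
trivial, so we scale $v$ to have $\E_{\nu,I}v=1$.

Let $k_i=\exp\phi(1/\sigma_i)=\sigma_ie^{1/\sigma_i-1}\ge1$. Then
\[
\log K=\sum_i\Big(\log\sigma_i+\frac{1-\sigma_i}{2\sigma_i-1}\Big)
\ge\sum_i\Big(\log\sigma_i+\frac{1-\sigma_i}{\sigma_i}\Big)=\sum_i\log k_i .
\]
Clearly $\sigma_i\le ek_i$. The inequality $e^z-1-z\ge z^2/e$ for $z\ge-1$, applied at
$z=1/\sigma_i-1$, gives $(\sigma_i-1)^2/\sigma_i\le e(k_i-1)$. Also $\sum(k_i-1)\le\prod k_i$ over
any set of indices. With $\alpha=\max(1,\sigma_1)$ and $\beta=\max(1,\sigma_2)$, it follows that
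\begin{equation}\label{eq:K}
\alpha\beta\le9K,\qquad\sum_{i\ge2}(\sigma_i-1)^2\le e\sigma_1\prod_{i\ge2}k_i\le9K,\qquad
\phi(\Sigma)\le3K .
\end{equation}

\emph{A random mixing weight.} Let $I+\Delta\sim q_{\nu',I}$, so that
$W'=\Sigma^{1/2}(I+\Delta)\Sigma^{1/2}\sim q_{\nu',M'}$. Put $r=\|\Delta\|$ and
$\rho=\phi(I+\Delta)$. We shall choose $\tau<1$ and $B\in\M$, depending on $\Delta$, such that
\begin{equation}\label{eq:split}
W'=\tau\Omega+(1-\tau)B,\qquad0\le\tau\le\frac{1+\Delta_{11}}2 .
\end{equation}
Then $\E\tau\le\frac12$, and convexity gives $\E v(W')\le\frac12v(\Omega)+\E[(1-\tau)v(B)]$. It
suffices to make the last term at most $\frac12$.

If $\tau=(1+\Delta_{11}-s)/2$, the identity in \eqref{eq:split} reads
\begin{equation}\label{eq:B}
(1-\tau)(B-I)=\A\Delta+s(\Sigma-I),\qquad
\A\Delta:=\Sigma^{1/2}\Delta\Sigma^{1/2}-\Delta_{11}(\Sigma-I).
\end{equation}
The $(1,1)$ entry of $\A\Delta$ is $\Delta_{11}$. This cancellation of the factor $\sigma_1$ is the
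reason for taking $\tau$ random. In $\Sigma^{1/2}\Delta\Sigma^{1/2}$, every other entry of $\Delta$
is multiplied by at most $\sqrt{\alpha\beta}$. By \eqref{eq:K}, the operator norm of $\A$ is
therefore at most $3\sqrt K+3\sqrt K=6\sqrt K$. Let $r_0=1/(96\sqrt K)$. Below, $C_1$ and $C_2$
are absolute constants that do not depend on $C_0$.

\emph{Case 1: $r\le r_0$.} Take $s=0$ and $X=4\A\Delta$. Then $\|X\|\le\frac14$,
$1-\tau\ge\frac14$ and $B=I+X/(4(1-\tau))\in\M$. Since $v(I)=0$, convexity gives
$(1-\tau)v(B)\le\frac14v(I+X)$. By Lemma \ref{lm:bulk}, this case contributes at most $\frac38$.

\emph{Case 2: $r_0<r\le1/30$.} Take $s=2r\min(1,\beta r)$ and write $t=\Delta_{11}-s$. Then
$|t|\le0.1$, so $\tau=(1+t)/2\in[0.45,0.55]$, and \eqref{eq:B} becomes
\[
(1-\tau)B=\tau I+\Sigma^{1/2}(\Delta-tI)\Sigma^{1/2}.
\]
Let $x$ be a unit vector and $\theta=(1-x_1^2)^{1/2}$. Since
$\|xx^\top-e_1e_1^\top\|=\sqrt2\,\theta$,
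\[
x^\top(\Delta-tI)x=s+\langle\Delta,xx^\top-e_1e_1^\top\rangle\ge s-\sqrt2\,r\theta
\ge-\frac{\theta^2}{4\beta}\ge-\frac14x^\top\Sigma^{-1}x .
\]
The middle inequality is clear when $s=2r$, and follows by completing the square when
$s=2\beta r^2$. Thus $(1-\tau)B\succeq(\tau-\frac14)I$, and so $B\succeq I/3$.

By \eqref{eq:K} and \eqref{eq:B}, we can write $B-I=Y+\eta e_1e_1^\top$ with
\[
|\eta|=\frac{s|\sigma_1-1|}{1-\tau}\le\frac{2\alpha\beta r^2}{0.45}\le40Kr^2,\qquad
\|Y\|\le\frac{6\sqrt Kr+3\sqrt Ks}{0.45}\le27\sqrt Kr .
\]
Let $\Xi=I-B^{-1}$ and $J=\langle\Xi,B-I\rangle=\tr(\Xi B\Xi)$. The eigenvalues of $\Xi$ lie in
$[-2,1]$, and $\|\Xi\|^2\le3J$. Hence $J\le\sqrt{3J}\,\|Y\|+2|\eta|$, which implies
$J\le3\|Y\|^2+4|\eta|$. By \eqref{eq:phi}, $\phi(B)\le J$ and $r^2\le3\rho$. Therefore
$\phi(B)\le C_1K\rho$.

\emph{Case 3: $r>1/30$.} Take $\tau=0$ and $B=W'$, which satisfy \eqref{eq:split} because
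$1+\Delta_{11}>0$. Here $\rho\ge1/1860$ by \eqref{eq:phi}. Lemma \ref{lm:tail}(b) and
\eqref{eq:K} give $\phi(B)\le4(1+3K)(1+\rho)\le C_1K\rho$, after enlarging $C_1$.

In Cases 2 and 3, \eqref{eq:phi} gives $K\rho\ge Kr_0^2/3=:c_1$, an absolute constant. So
$1+\phi(B)\le C_2K\rho$. If $C_0\ge192C_2$, Lemma \ref{lm:tail}(c) yields
$v(B)\le e^{\nu'\rho/24}$. By Lemma \ref{lm:tail}(a), the two cases together contribute at most
\[
\E\big[e^{\nu'\rho/24};\ \rho\ge c_1/K\big]\le\exp\Big(\frac\nu2-\frac{c_1C_0\nu}{24}\Big)\le\frac18
\]
for a large absolute $C_0$. The total is at most $\frac12$, as required.
\end{proof}

The remaining proofs use the following \emph{block reduction}. Let $A_{[k]}$ denote the leading
$k\times k$ block of $A$. If $u$ depends only on $W_{[k]}$, then $\E_{\nu,M}u$ depends only on
$\nu$ and $M_{[k]}$. Now $\frac12\phi(\Omega^{-1}M)$ is the divergence
$\KL(\mathcal N_d(0,M)\|\mathcal N_d(0,\Omega))$. By the chain rule, its minimum over the other
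entries of $M$ is $\frac12\phi((\Omega_{[k]})^{-1}M_{[k]})$, and at this minimum
$|M|/|M_{[k]}|=|\Omega|/|\Omega_{[k]}|$. We write $\xi_\nu$ for a $\chi^2_\nu/\nu$ variable.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) \emph{Upper bound.} Let $n>n_d$, so that $m-1\ge N$, and choose $\Omega$ and $u$ as in Lemma
\ref{lm:exist}. Let $F(\nu,M)\le\min F+N$. By that lemma we can increase $\nu$ until $\nu>m-1$
without increasing $F$. So we may assume $\nu\ge N$. Take $\nu'$, $M'$ and $K$ from Lemma
\ref{lm:mid}. Since $u\ge0=u(\Omega)$, we have $\E_{\nu',M'}u\le\E_{\nu,M}u$. Since
$h'(\nu)\le N/(2\nu)$ everywhere,
\[
-N\le F(\nu',M')-F(\nu,M)\le-\frac m2\log K+\frac N2\log(C_0K).
\]
By convexity, $\phi(\Omega^{-1}M')\le\frac12\phi(\Omega^{-1}M)$. Therefore
\begin{equation}\label{eq:up1}
\phi(\Omega^{-1}M)\le2\log K\le(4+2\log C_0)\frac N{n-n_d}.
\end{equation}

For the posterior mean we use the inequality of \citet{Fradelizi1997}: the supremum of a
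log-concave density on $\R^N$ is at most $e^N$ times its value at its mean. With
$A=\Omega^{-1}\bar M$, it gives
\[
N\ge\log\frac{\pi(\Omega)}{\pi(\bar M)}=u(\bar M)+\frac n2\phi(A)+\frac{d+1}2(\tr A-d)
\ge\frac n2\phi(A)-N .
\]
Hence
\begin{equation}\label{eq:up2}
\phi(\Omega^{-1}\bar M)\le\frac{4N}n\le\frac{4N}{n-n_d}.
\end{equation}
The inequality $e^z-1-z\ge z^2/(2+|z|)$, applied to the logarithms of the eigenvalues, shows that
$\phi=\phi(\Omega^{-1}B)$ and $\delta=\delta(\Omega,B)$ satisfy $\phi\ge\delta^2/(2+\delta)$ for
every $B\in\M$. So $\delta\le\sqrt{2\phi}+\phi$. The upper bound follows from \eqref{eq:up1},
\eqref{eq:up2} and the triangle inequality.

(ii) \emph{Lower bounds.} Recall that $\delta(\hat M,\bar M)\ge|\log(\hat M_{11}/\bar M_{11})|$.
The limit \eqref{eq:ratio}, proved independently below, therefore shows that $\Err(n,d)=\infty$
for $n\le n_d$. It also gives the logarithmic bound in \eqref{eq:main}.

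For the other bound, let $m>N$. Fix the data, put $\Omega=m(I+\sum_iy_iy_i^\top)^{-1}$, and take the
prior proportional to $\exp(-\frac12\tr W-u)$, with $u=\kappa(W_{11}/\Omega_{11}-1)_+$. Write
$\mu=M_{11}/\Omega_{11}$. After block reduction the objective is
\[
\kappa\,\E(\mu\xi_\nu-1)_++\frac m2\phi(\mu)+h(\nu),
\]
and any minimizer has $\hat\mu\le1$. For fixed $\mu\in(0,1)$, Laplace's method gives
\begin{equation}\label{eq:ld}
\log\E(\mu\xi_\nu-1)_+=-\frac\nu2\phi(1/\mu)+o(\nu),\qquad\nu\to\infty .
\end{equation}
Let $\Lambda(\mu)=\frac m2\phi(\mu)-\frac N2\log\phi(1/\mu)$, which tends to $+\infty$ at both
ends of $(0,1)$. Choosing $\nu=(2+\eps)\log\kappa/\phi(1/\mu)$ with $\eps>0$ arbitrarily small
shows that, as $\kappa\to\infty$,
\begin{equation}\label{eq:ldup}
\min F\le\frac N2\log(2\log\kappa)+h_\infty+\min\Lambda+o(1).
\end{equation}
Suppose that $\hat\mu\to\mu_*>0$ along a subsequence, and fix $\mu\in(0,\mu_*)$. By
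\eqref{eq:ldup}, $\kappa\,\E(\mu\xi_{\hat\nu}-1)_+=O(\log\log\kappa)$. This forces
$\hat\nu\to\infty$, and then $\hat\nu\ge(2-o(1))\log\kappa/\phi(1/\mu)$ by \eqref{eq:ld}.
Inserting this in $h(\hat\nu)$ and comparing with \eqref{eq:ldup} gives
\[
\frac m2\phi(\mu_*)-\frac N2\log\phi(1/\mu)\le\min\Lambda .
\]
Letting $\mu\uparrow\mu_*$, we find that $\mu_*<1$ and that $\mu_*$ minimizes $\Lambda$. The
equation $\Lambda'(\mu_*)=0$ reads
\[
\frac Nm=1-\mu_*+\mu_*\log\mu_*\le(1-\mu_*)^2 .
\]
Thus $\limsup\hat\mu\le1-\sqrt{N/m}$. On the other hand, the median of $\xi_m$ is below its mean,
so
\[
\frac{\bar M_{11}}{\Omega_{11}}\to\E[\xi_m\mid\xi_m\le1]\ge1-\E|\xi_m-1|\ge1-\sqrt{2/m}.
\]
Since $N\ge3$, we conclude that
$\liminf\delta(\hat M,\bar M)\ge\sqrt{N/m}-\sqrt{2/m}\ge\frac16\sqrt{N/m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graph}]
Let $S=S_0+\sum_iy_iy_i^\top$. Lemma \ref{lm:F} applies with $\Omega=mS^{-1}$ and
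$u=\sum_E|\kappa W_{ij}|^\gamma$. Let $\M_E$ be the set of matrices in $\M$ that vanish on $E$.
Constants in this proof may depend on everything except $\kappa$.

Extended by zero, $q_{m,\Omega}$ is continuous on $\Sym$ and decays exponentially. Rescale the
entries in $E$ by $\kappa$ and apply dominated convergence. This shows that $\bar M$ tends to the
mean of the density on $\M_E$ proportional to $q_{m,\Omega}$, which is a $G$-Wishart distribution
\citep{Roverato2002}. This mean is positive definite.

\emph{The limiting objective.} Let $\varrho=M_{ij}/\sqrt{M_{ii}M_{jj}}$. Under $q_{\nu,M}$, the
variable $W_{ij}/\sqrt{M_{ii}M_{jj}}$ has the law of
$\frac12\{(1+\varrho)\xi_\nu-(1-\varrho)\xi_\nu'\}$, where $\xi'_\nu$ is an independent copy of
$\xi_\nu$. Its $\gamma$th absolute moment is convex and even in $\varrho$. So it is at least its
value $b_\nu>0$ at $\varrho=0$, and $\nu^{\gamma/2}b_\nu$ tends to the $\gamma$th absolute moment
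of a standard normal variable. Define
\begin{gather*}
\Phi(M)=\Big(\sum_{\{i,j\}\in E}(M_{ii}M_{jj})^{\gamma/2}\Big)^{2/\gamma},\qquad
H(x)=\min_\nu\{b_\nu x^{\gamma/2}+h(\nu)\},\\
R(M)=\frac m2\phi(\Omega^{-1}M)=\frac12\tr(SM)-\frac m2\log|M|+\text{const},\qquad
G=\frac N2\log\Phi+R .
\end{gather*}
As $x\to\infty$, the minimizing $\nu$ in $H(x)$ tends to infinity. Substituting $\nu=xz$ and using
the asymptotics of $b_\nu$ and $h$ gives $H(x)=\frac N2\log x+H_\infty+o(1)$ for a constant
$H_\infty$. Since $H\ge0$, also $H(x)\ge\frac N2\log x-O(1)$ for all $x>0$. For each $A\in\M_E$,
\begin{equation}\label{eq:sand}
H(\kappa^2\Phi(\hat M))+R(\hat M)\le\min F\le H(\kappa^2\Phi(A))+R(A).
\end{equation}
By Jensen's inequality, $\sum_E|\kappa\hat M_{ij}|^\gamma\le\min F=O(\log\kappa)$, so
$\hat M_{ij}\to0$ on $E$. Subtracting $N\log\kappa$ in \eqref{eq:sand} shows that $G(\hat M)$ is
bounded above, and that every limit point of $\hat M$ that lies in $\M$ minimizes $G$ over $\M_E$.
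Finally, differentiating $F(\hat\nu,t\hat M)$ at $t=1$ gives $\tr(S\hat M)\le md$, so $\hat M$ is
bounded.

(i) Let $b$ bound the diagonal entries of $\hat M$. Put $z_i=\log(b/\hat M_{ii})\ge0$ and
$z=\min_E(z_i+z_j)$. The definition of $c_E$ gives $\sum_iz_i\ge c_Ez$. By Hadamard's inequality
$|\hat M|\le b^de^{-c_Ez}$, while $\Phi(\hat M)\ge b^2e^{-z}$. Hence
\[
G(\hat M)\ge-\frac12\Big(m-\frac N{c_E}\Big)\log|\hat M|-O(1).
\]
If $mc_E>N$, this keeps $|\hat M|$ away from zero.

(ii) It suffices to show that $G$ has no minimizer on $\M_E$. Let $M\in\M_E$, let $x$ attain $c_E$,
and put $U=\{i:x_i>0\}$. Let $M^\circ$ be the Schur complement of $M_{UU}$ in $M$, which is empty
if $U$ contains every index. For $0\le t\le1$, define the block-diagonal matrix
\[
A_t=\diag(t^{x_i}M_{ii})_{i\in U}\oplus M^\circ .
\]
Every pair in $E$ meets $U$, so $A_t\in\M_E$ for $t>0$. We have $(A_t)_{ii}\le t^{x_i}M_{ii}$ for
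all $i$, so $\Phi(A_t)\le t\,\Phi(M)$. Hadamard's inequality gives $|A_t|\ge t^{c_E}|M|$. Therefore
\[
G(A_t)-G(M)\le\frac{N-mc_E}2\log t-\frac12\tr\big(S(M-A_t)\big).
\]
The matrix $M-A_0$ is positive semidefinite and non-zero. If $mc_E\le N$, the right-hand side is
thus negative for small $t>0$.

(iii) Here $c_E=1$. Let $T=m(\Omega_{[2]})^{-1}$. Block reduction replaces $R$ by
$\frac12\tr(TM_{[2]})-\frac m2\log|M_{[2]}|$ plus a constant. On $\M_E$ it replaces $G$ by
\[
\frac12\sum_{i=1}^2\big(T_{ii}M_{ii}-(m-N)\log M_{ii}\big)+\text{const}.
\]
If $m>N$, part (i) gives $\hat M_{ii}\to(m-N)/T_{ii}$. If $m\le N$, part (ii) gives
$|\hat M_{[2]}|\to0$, and so $\hat M_{11}\hat M_{22}\to0$. Replacing $(M_{11},M_{22})$ by
$(tM_{11},M_{22}/t)$ changes only the trace term of the reduced objective $F$. Hence
$T_{11}\hat M_{11}=T_{22}\hat M_{22}$, and both entries tend to zero.

Under $q_{m,\Omega}$, the block $W_{[2]}$ has density proportional to
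$|W_{[2]}|^{(m-3)/2}e^{-\tr(TW_{[2]})/2}$. Given $W_{12}=0$, we therefore have
$T_{ii}W_{ii}\sim\chi^2_{m-1}$. So $\bar M_{ii}\to(m-1)/T_{ii}$, and \eqref{eq:ratio} follows.
\end{proof}

\end{document}
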